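# Asymmetry, Gaussian Priors, and Near-Minimax Affine Estimation over Convex Regions in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—A parameter is known to lie in a compact convex region with nonempty interior, and a Gaussian unbiased estimator with known constant covariance is available. The price of affine estimation is defined as the largest ratio between the affine and the unrestricted minimax risks, over all covariance matrices and all weighted quadratic losses. This price is shown to be at least a universal constant times the logarithm of the asymmetry of the region, and the order of this bound is optimal. The price is also shown to lie between two fixed powers of a single quantity, the factor by which the Gaussian priors associated with the region must be shrunk before they can be translated into it. Both results hold in every dimension. Consequently, a family of convex regions has bounded price if and only if the asymmetries of the regions and the type 2 constants of their difference bodies are bounded.**

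***Index Terms*—Affine estimation, Bayesian estimation, constrained estimators, convex geometry, Gaussian priors, minimax risk, Minkowski asymmetry.**

## I. Introduction

When a parameter is known to belong to a bounded *validation-region*, an affine transformation can lower the mean squared error of an unbiased estimator throughout that region. The transformation may be selected by the Min-Max criterion [2], by matrix domination [3], or by the Deepest Minimum Criterion [4]. Gama, Casaglia and Cernuschi-Frías [1] gave closed forms for the three strategies over an ellipsoid. They also identified the resulting estimators as posterior means under Gaussian priors (see also [5]), and treated other regions by covering them with an ellipsoid. This leaves open for which regions little is lost by using only affine transformations, and whether the link with Gaussian priors explains it.

Several sufficient conditions are known for the Min-Max criterion in Gaussian noise. Affine estimators are asymptotically minimax over Sobolev ellipsoids [6]. They are within a factor 1.25 of minimax over orthosymmetric quadratically convex sets in white noise [7]. For a single linear functional, the same factor holds over every convex region, symmetric or not [8].

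The closest work is that of Juditsky and Nemirovski [9], [10]. For arbitrary observation and loss matrices, they proved near-optimality within logarithmic factors over two classes of symmetric regions, the ellitopes and the spectratopes. They observed that their bound extends to regions that are well approximated by an ellitope, and that affine estimators perform poorly on the simplex ([9], Sec. 2.4). Neykov [11] used the type 2 constant of a symmetric region to construct near-minimax estimators in white noise. None of these results says whether asymmetry is itself an obstacle: the poor performance on the simplex is shared by the symmetric $\ell_1$ ball.

Three results are proved here for compact convex regions with nonempty interior. They concern the *price* $\kappa$, the worst ratio of affine to unrestricted minimax risk over all Gaussian noise covariances and all weighted quadratic losses. First, $\kappa\ge c\log s$, where $s$ is the asymmetry of the region (Section IV). Second, $c\tau^{1/5}\le\kappa\le96\tau^2$, where $\tau$ measures how much the Gaussian priors associated with the region must be shrunk to fit in it, each with its own mean (Section V). The upper bound follows the method of [6], [9]; the contribution is the converse. Third, $\kappa$ is bounded over a family of regions exactly when both $s$ and the type 2 constant of the difference body are bounded (Section V-D). Two examples show that the first bound has the optimal order, and that these two geometric quantities cannot replace $\tau$ in the second (Section VI). Definitions and basic tools are given in Sections II and III, and conclusions in Section VII.

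The Euclidean norm is written $|\cdot|$, and $B_1$, $B_2$ are the unit balls of $\ell_1$, $\ell_2$. Symmetric matrices are ordered by $\preceq$, and s.p.d. means symmetric positive definite. The letter $g$ denotes a standard Gaussian vector, and $\varepsilon$ a vector of independent uniform signs. The letters $c,C$ denote positive universal constants, which may change from line to line.

## II. Affine and Unrestricted Min-Max Estimation

Let $\mathcal V\subset\mathbb R^M$ be a *convex body*, that is, a compact convex set with nonempty interior. Let $h_U\sim\mathcal N(\theta,\Sigma)$, with $\theta\in\mathcal V$ and $\Sigma$ s.p.d. and known. This covers linear regression with a design of full column rank and Gaussian noise of known covariance, where $h_U$ is a sufficient statistic. For an s.p.d. weight $W$, define

$$R_N(\Sigma,W)=\inf_\delta\sup_{\theta\in\mathcal V}\mathbb E\big[(\delta(h_U)-\theta)^\top W(\delta(h_U)-\theta)\big],$$

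where $\delta$ ranges over all measurable maps. Let $R_A(\Sigma,W)$ be the same infimum over the maps $\delta(h)=Ah+b$. The price of affine estimation is

$$\kappa=\kappa(\mathcal V)=\sup_{\Sigma,W}\frac{R_A(\Sigma,W)}{R_N(\Sigma,W)}\ge1. \tag{1}$$

Varying $W$ is equivalent to fixing $W=I$, as in [1], and allowing every linear change of parameters.

The *difference body* $\mathcal K=(\mathcal V-\mathcal V)/2$ is the unit ball of a norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$. The *asymmetry* of the region is

$$s=\min\{t\ge1:\ x+\mathcal K/t\subseteq\mathcal V\text{ for some }x\}. \tag{2}$$

It equals one exactly when $\mathcal V$ has a center of symmetry, and $2s-1$ is the classical Minkowski measure of asymmetry.

The prior covariances associated with the region form the set

$$\mathcal P=\operatorname{conv}\{xx^\top:x\in\mathcal K\}.$$

The Bayes risk under a Gaussian prior with covariance $\Pi$ is

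$$\varphi(\Pi)=\min_A\operatorname{tr}W\big[A\Sigma A^\top+(I-A)\Pi(I-A)^\top\big].$$

This function is continuous and nondecreasing in $\Pi$. It equals $\operatorname{tr}W(\Pi^{-1}+\Sigma^{-1})^{-1}$ when $\Pi$ is s.p.d. The following is a form of the duality in [5].

*Lemma 1:* ***Affine Risk.*** $\max_{\mathcal P}\varphi\le R_A\le4\max_{\mathcal P}\varphi$.

*Proof:* Put $B=W^{1/2}(I-A)$. By the triangle inequality,

$$\max_{x\in\mathcal K}|Bx|\le\inf_b\max_{\theta\in\mathcal V}|B\theta-W^{1/2}b|\le2\max_{x\in\mathcal K}|Bx|.$$

Also, $\max_{\mathcal K}|Bx|^2=\max_{\mathcal P}\operatorname{tr}B\Pi B^\top$. Add the variance $\operatorname{tr}WA\Sigma A^\top$. The resulting expression is convex in $A$ and affine in $\Pi$, and $\mathcal P$ is compact and convex, so the minimum and the maximum may be exchanged. □

For $x$ in the interior of $\mathcal V$, define the norm

$$\|u\|_x=\inf\{t>0:\ x+u/t\in\mathcal V\text{ and }x-u/t\in\mathcal V\}.$$

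Let $x_*$ attain (2). For every $x'\in\mathcal V$, convexity gives

$$\|u\|\le\|u\|_x,\qquad\|u\|_{x_*}\le s\|u\|,\qquad\|u\|_{(x+x')/2}\le2\|u\|_x. \tag{3}$$

The *prior-fitting constant* $\tau$ of the region, and the Gaussian type 2 constant $T$ of its difference body, are given by

$$\tau^2=\sup_{\Pi\in\mathcal P}\ \inf_{x\in\operatorname{int}\mathcal V}\mathbb E\|\Pi^{1/2}g\|_x^2,\qquad T^2=\sup_{\Pi\in\mathcal P}\mathbb E\|\Pi^{1/2}g\|^2. \tag{4}$$

From (3),

$$1\le T\le\tau\le sT. \tag{5}$$

The quantities $\kappa,s,\tau,T$ are all invariant under invertible affine maps.

Up to a universal factor, $\tau$ is the least $t$ such that, for each $\Pi\in\mathcal P$, some prior $\mathcal N(x,\Pi/t^2)$ gives probability at least $3/4$ to $\mathcal V$. One direction is Markov's inequality. For the other, both points $x\pm\Pi^{1/2}g/t$ lie in $\mathcal V$ with probability at least $1/2$. Move $x$ halfway toward an interior point, and use the fact that the root mean square of a norm of a Gaussian vector is at most $C$ times its median.

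## III. Estimation Along Slices of the Validation-Region

If some coordinates are measured very accurately, a nonlinear estimator can adapt to the slice of $\mathcal V$ that they select. An affine estimator must use the same matrix on all parallel slices. This is related to the fact that a section of $\mathcal K$ can be much larger than every parallel slice of $\mathcal V$, which was studied in terms of volume in [12].

*Lemma 2:* ***Slices.*** Let $D$ be an $M\times d$ matrix of rank $d$, with $DD^\top\preceq\Pi$ for some $\Pi\in\mathcal P$. Suppose that each slice

$$\{t\in\mathbb R^d:v+Dt\in\mathcal V\},\qquad v\in\mathcal V,$$

is covered by at most $e^H$ Euclidean balls of radius $r>0$. Then $\kappa\ge cd/(r^2+H)$.

*Proof:* Choose coordinates in which the columns of $D$ are the first $d$ basis vectors, and split vectors accordingly as $\theta=(\theta',\theta'')$. Take $W=I$ and $\Sigma=\operatorname{diag}(I_d,\eta I_{M-d})$. Lemma 1 gives $R_A\ge\varphi(DD^\top)=d/2$.

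Suppose first that a list of at most $e^H$ centers is given, one of which, $z_0$, is within $2r$ of $\theta'$. Let $\hat z$ be the center nearest to $h_U'=\theta'+g$. Let $\zeta$ be the maximum of zero and the variables $\langle g,z-z_0\rangle/|z-z_0|$, over the centers $z\ne z_0$. Then

$$|\hat z-\theta'|^2\le4r^2+2\zeta\,(|\hat z-\theta'|+2r).$$

Hence $|\hat z-\theta'|\le2r+2\zeta$. Since $\mathbb E\zeta^2\le CH$, the mean squared error of $\hat z$ is at most $C(r^2+H)$.

The list is now selected using $h_U''$. The balls that cover one slice, once their radii are doubled, cover all sufficiently close parallel slices. By compactness, there are finitely many lists and a number $b>0$ with the following property: for every $u$, one of the lists gives a $2r$-cover of $\{\theta':\theta\in\mathcal V,\ |\theta''-u|\le b\}$.

Use the first such list for $u=h_U''$, and estimate $\theta$ by $(\hat z,h_U'')$. The list is independent of $h_U'$. The event $|h_U''-\theta''|>b$ has probability tending to zero with $\eta$, uniformly in $\theta$, and $|\hat z-\theta'|$ is bounded. Therefore $\limsup_{\eta\to0}R_N\le C(r^2+H)$. If $d=M$, no selection is needed. □

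The next lemma uses random Euclidean sections, in the spirit of [13]. It relies on Gordon's inequalities [14]: if $\Gamma$ is an $m\times k$ standard Gaussian matrix and $F$ is a 1-Lipschitz seminorm on $\mathbb R^m$, then

$$\mathbb E\min_{|t|=1}F(\Gamma t)\ge\mathbb EF(g)-\sqrt k,\qquad\mathbb E\|\Gamma\|_{\rm op}\le\sqrt m+\sqrt k. \tag{6}$$

*Lemma 3:* ***Large Signed Sums.*** If $\sum_{j=1}^m\|x_j\|^2\le1$ and $\ell^2=\mathbb E\|\sum_j\varepsilon_jx_j\|^2$, then $\kappa\ge c\ell^4/m$.

*Proof:* Since $\ell^2\le m$ and $\kappa\ge1$, it may be assumed that $\ell^2\ge8$. Let $U$ have columns $x_j$. Then $UU^\top\in\mathcal P$, and $F(\xi)=\|U\xi\|$ is 1-Lipschitz. Put $a=\mathbb EF(g)$. The Gaussian Poincaré inequality and Jensen's inequality give

$$a^2\ge\mathbb EF(g)^2-1\ge\tfrac2\pi\ell^2-1\ge\ell^2/2\ge4.$$

Take $k=\lfloor a^2/4\rfloor$, so that $a^2/8\le k\le m$. By (6), there is a matrix $\Gamma$, normalized to have operator norm one, such that

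$$\|U\Gamma t\|\ge\frac{a}{4\sqrt m}|t|\qquad\text{for all }t\in\mathbb R^k.$$

Let $D=U\Gamma$, so that $DD^\top\preceq UU^\top$. Every point $t$ of a slice satisfies $\|Dt\|\le2$, and hence $|t|\le8\sqrt m/a$. Lemma 2 with $H=0$ gives $\kappa\ge cka^2/m\ge c\ell^4/m$. □

## IV. The Price of Asymmetry

*Theorem 1:* ***Asymmetry Bound.*** Every convex body $\mathcal V\subset\mathbb R^M$ satisfies

$$\kappa(\mathcal V)\ge c\log s(\mathcal V). \tag{7}$$

The proof shows that, unless Lemma 3 already gives (7), any moderately large sign matrix with zero column sums can be reproduced by functionals that are bounded on one side, on average, over the region. A suitable sign matrix then forces all the slices in some direction to be small.

### A. Functionals Supplied by Asymmetry

*Lemma 4:* ***Reproduction of Sign Matrices.*** There is a number $\lambda\ge1$, depending on $\mathcal V$, such that

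$$\kappa\ge cs/\lambda^4 \tag{8}$$

and the following holds. For any $\sigma_1,\dots,\sigma_N\in\{-1,1\}^d$ with $\sum_\omega\sigma_\omega=0$, there are an $M\times d$ matrix $U$ with columns in $\mathcal K$ and vectors $w_1,\dots,w_N\in\mathbb R^M$ for which

$$\frac1N\sum_\omega\max_{v'\in\mathcal V}\langle w_\omega,v-v'\rangle\le12\qquad\text{for all }v\in\mathcal V, \tag{9}$$

$$\frac1N\sum_\omega|U^\top w_\omega-\sigma_\omega|^2\le\frac{24Nd}{\lambda}. \tag{10}$$

*Proof:* For $\|y\|_*=1$, let $\phi_y(v)=\langle y,v\rangle-\min_{\mathcal V}\langle y,\cdot\rangle$, which is nonnegative on $\mathcal V$. The inclusion $x+\mathcal K/t\subseteq\mathcal V$ holds exactly when $\phi_y(x)\ge1/t$ for all such $y$. Thus $\max_{x\in\mathcal V}\min_y\phi_y(x)=1/s$. By the minimax theorem, there is a random $y$ on the dual unit sphere with

$$\mathbb E\phi_y(v)\le1/s\qquad\text{for all }v\in\mathcal V.$$

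Taking differences gives $\|\mathbb Ey\|_*\le1/(2s)$.

Draw $n=\lfloor s\rfloor$ independent copies $y_i$, write $\phi_i=\phi_{y_i}$, and put

$$F(\varepsilon)=\Big\|\sum_i\varepsilon_iy_i\Big\|_*,\qquad\lambda=\mathbb E_\varepsilon F\ge1.$$

For a fixed $v_0\in\mathcal V$,

$$\max_{\mathcal V}\sum_i\phi_i\le\sum_i\phi_i(v_0)+2\Big\|\sum_iy_i\Big\|_*.$$

By symmetrization, the right side has expectation at most $2+4\mathbb E\lambda\le6\mathbb E\lambda$. Fix a realization of the $y_i$ for which

$$\sum_i\phi_i(v)\le6\lambda\qquad\text{for all }v\in\mathcal V. \tag{11}$$

Writing $x\in\mathcal K$ as $(v-v')/2$, it follows that

$$\sum_i\langle y_i,x\rangle^2\le\sum_i|\langle y_i,x\rangle|\le6\lambda. \tag{12}$$

To prove (8), choose $k_i\in\mathcal K$ with $\langle y_i,k_i\rangle=1$. Since $F\le6\lambda$ by (12),

$$n=\mathbb E\Big\langle\sum_i\varepsilon_iy_i,\sum_i\varepsilon_ik_i\Big\rangle\le6\lambda\,\mathbb E\Big\|\sum_i\varepsilon_ik_i\Big\|.$$

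Lemma 3, applied to the vectors $k_i/\sqrt n$, gives (8).

Now draw $\omega_1,\dots,\omega_n$ independently and uniformly from $\{1,\dots,N\}$, and set

$$w_\omega=\frac1\lambda\sum_i\big(N\,\mathbf 1\{\omega_i=\omega\}-1\big)y_i.$$

Since the $\phi_i$ are nonnegative,

$$\langle w_\omega,v-v'\rangle\le\frac N\lambda\sum_{i:\,\omega_i=\omega}\phi_i(v)+\frac1\lambda\sum_i\phi_i(v').$$

Together with (11), this gives (9) for every draw.

For each sign vector $\varepsilon$, fix $x(\varepsilon)\in\mathcal K$ with $\langle\sum_i\varepsilon_iy_i,x(\varepsilon)\rangle=F(\varepsilon)$. Let the $j$th column of $U$ be $x_j=x(\varepsilon^j)$, where $\varepsilon_i^j=\sigma_{\omega_i,j}$. For fixed $j$, these signs are independent and uniform, because $\sum_\omega\sigma_\omega=0$.

Conditionally on $\varepsilon^j$, the indices $\omega_i$ are independent, and each is uniform on $N/2$ values. The variable $N\mathbf 1\{\omega_i=\omega\}-1$ then has mean $\varepsilon^j_i\sigma_{\omega,j}$ and variance at most $2N$. By (12), $\langle w_\omega,x_j\rangle$ has conditional mean $\sigma_{\omega,j}F(\varepsilon^j)/\lambda$ and conditional variance at most $12N/\lambda$.

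Changing the sign $\varepsilon_i$ decreases $F$ by at most $2|\langle y_i,x(\varepsilon)\rangle|$. The Efron–Stein inequality and (12) therefore give $\operatorname{Var}F\le12\lambda$. Hence

$$\mathbb E\big(\langle w_\omega,x_j\rangle-\sigma_{\omega,j}\big)^2\le\frac{12N+12}{\lambda}\le\frac{24N}\lambda.$$

Summing over $\omega$ and $j$ shows that some draw satisfies (10). □

### B. Choice of the Sign Matrix

For a finite set $\mathcal T\subset\mathbb R^d$, write $\beta(\mathcal T)=\mathbb E\max_{t\in\mathcal T}|\langle\varepsilon,t\rangle|$.

*Lemma 5:* ***A Small Sample of Signs.*** For integers $d,q\ge1$, there are $N\le Cd^3q$ vectors $\sigma_\omega\in\{-1,1\}^d$, occurring in opposite pairs, such that every set $\mathcal T$ of at most $q$ points satisfies

$$\beta(\mathcal T)\le\frac1N\sum_\omega\max_{t\in\mathcal T}|\langle\sigma_\omega,t\rangle|+\frac18\max_{t\in\mathcal T}|t|. \tag{13}$$

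*Proof:* By homogeneity, assume $\mathcal T\subset B_2$. Take $N/2$ independent uniform sign vectors and their negatives. The ball has a $1/(32\sqrt d)$-net with at most $(65\sqrt d)^d$ points. Moving the points of $\mathcal T$ to the net changes each of the two averages in (13) by at most $1/32$.

For a fixed $q$-tuple in the net, the maximum takes values in $[0,\sqrt d]$. By Hoeffding's inequality, its sample mean falls more than $1/16$ below its expectation with probability at most $e^{-N/(256d)}$. A union bound succeeds for any even $N>256d^2q\log(65\sqrt d)$. □

Talagrand's minoration for Rademacher processes ([15], Theorem 4.15) will also be used. It states that there is a universal constant $C_0$ such that, for every $\eta>0$, the set $\mathcal T$ is covered by at most $\exp(C_0^2\beta(\mathcal T)^2/\eta^2)$ translates of

$$C_0\beta(\mathcal T)B_1+\eta B_2. \tag{14}$$

### C. Proof of the Asymmetry Bound

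*Proof of Theorem 1:* Let $\lambda$ be given by Lemma 4. It is enough to prove that $\kappa\ge c\log\lambda$, because (8) then yields

$$\log s\le\log(C\kappa)+4\log\lambda\le C\kappa.$$

For an integer $m\ge1$, put $d=m^3$ and $q=3^m$, and take the sign vectors of Lemma 5. If $\lambda\ge C_1m^{12}3^m$ for a sufficiently large universal constant $C_1$, then $24Nd/\lambda\le1/256$. If no $m$ meets this condition, $\lambda$ is bounded and there is nothing to prove. Otherwise take the largest such $m$, so that $m\ge c\log\lambda$.

Let $U$ and $w_\omega$ be given by Lemma 4. Fix $v\in\mathcal V$, and consider

$$\mathcal S=\{t\in\mathbb R^d:v-Ut\in\mathcal V\}.$$

Let $\mathcal T\subseteq\mathcal S$ have at most $q$ points, and put $R=\max_{\mathcal T}|t|$. The pairing of the sign vectors, (9), and (10) give

$$\frac1N\sum_\omega\max_{\mathcal T}|\langle\sigma_\omega,t\rangle|\le\frac2N\sum_\omega\max_{\mathcal T}\langle\sigma_\omega,t\rangle_+\le24+\frac R8.$$

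By (13), $\beta(\mathcal T)\le24+R/4$. Khintchine's inequality gives $R\le2\beta(\mathcal T)$. Therefore

$$\beta(\mathcal T)\le48,\qquad R\le96.$$

In particular, $\mathcal S$ is bounded, so $U$ has rank $d$.

By (14), every such $\mathcal T$ is covered by at most $e^m<q$ translates of

$$\mathcal B=48C_0\big(B_1+m^{-1/2}B_2\big).$$

Thus $\mathcal S$ cannot contain $q$ points whose pairwise differences all lie outside $2\mathcal B$. Taking a maximal separated set shows that $\mathcal S$ is covered by fewer than $3^m$ translates of $2\mathcal B$.

Next, $B_1$ is covered by $(2d+1)^m$ balls of radius $m^{-1/2}$. This is Maurey's sampling argument: a point of $B_1$ is the mean of a random vector with values in $\{0,\pm e_1,\dots,\pm e_d\}$, and the average of $m$ independent copies has mean squared error at most $1/m$. Hence $\mathcal S$ is covered by $(6d+3)^m$ balls of radius $C/\sqrt m$.

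Finally, take $D=-U/\sqrt d$. Then $DD^\top\in\mathcal P$, and the slices in Lemma 2 are the sets $\sqrt d\,\mathcal S$. That lemma gives

$$\kappa\ge\frac{cd}{d/m+m\log(6d+3)}\ge cm\ge c\log\lambda.\qquad\square$$

## V. Relationship With Gaussian Priors

By Lemma 1, the affine minimax risk is always comparable to the Bayes risk of a Gaussian prior with covariance in $\mathcal P$. Such a prior may put almost all its mass outside the region. The next theorem shows that this is the only obstacle to uniform near-optimality.

*Theorem 2:* ***Gaussian Prior Criterion.*** Every convex body $\mathcal V\subset\mathbb R^M$ satisfies

$$c\,\tau(\mathcal V)^{1/5}\le\kappa(\mathcal V)\le96\,\tau(\mathcal V)^2. \tag{15}$$

### A. Regions That Hold Their Priors

*Proof of the upper bound:* Fix $t>\tau$ and an s.p.d. $\Pi\in\mathcal P$. Choose $x$ such that the norm $F(\xi)=\|\Pi^{1/2}\xi\|_x/t$ satisfies $\mathbb EF(g)^2\le1$. Every linear functional dominated by $F$ has variance at most one at $g$, so $F$ is 1-Lipschitz.

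Put $\chi=(2-F)_+$ and $Z=\mathbb E\chi(g)^2\ge1$. Let $\xi$ have density $\chi^2/Z$ with respect to the standard Gaussian measure. Gaussian integration by parts shows that its Fisher information in a unit direction $e$ is

$$\frac{\mathbb E(2\partial_e\chi-\langle e,g\rangle\chi)^2}{Z}=\frac{4\mathbb E(\partial_e\chi)^2+2Z-\mathbb E\langle e,g\rangle^2\chi^2}{Z}\le6.$$

The prior $\theta=x+\Pi^{1/2}\xi/(2t)$ is supported in $\mathcal V$, has a Lipschitz density, and has Fisher information matrix $J\preceq24t^2\Pi^{-1}$.

The van Trees inequality [16] bounds the Bayes error matrix of any estimator from below by $(\Sigma^{-1}+J)^{-1}$. Hence $R_N\ge\varphi(\Pi)/(24t^2)$. The s.p.d. matrices are dense in $\mathcal P$, so Lemma 1 and the limit $t\downarrow\tau$ complete the proof. □

### B. Linearization by Gaussian Smoothing

The converse requires a Gaussian vector to be extracted from a nonlinear function with values in $\mathcal V$. For a square integrable $\mathbb R^M$-valued function $f$ of a standard Gaussian vector, let $Q_kf$ be its Hermite component of degree $k$. Thus $Q_0f=\mathbb Ef$ and $Q_1f(g)=\mathbb E[f(g)g^\top]\,g$. For $|\rho|\le1$, put

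$$P_\rho f(g)=\mathbb E_{g'}f\big(\rho g+\sqrt{1-\rho^2}\,g'\big)=\sum_{k\ge0}\rho^kQ_kf(g).$$

Write $[f]=(\mathbb E\|f\|^2)^{1/2}$ and $[f]_x=(\mathbb E\|f\|_x^2)^{1/2}$. The operator $P_\rho$ is a contraction for each of these norms.

The next lemma has a qualitative counterpart in Pisier's K-convexity theorem [17]. A direct proof is given because polynomial dependence is needed.

*Lemma 6:* ***Hermite Components.*** For all $f$ and $k\ge1$, $[Q_kf]\le(C\sqrt\kappa)^k[f]$.

*Proof:* Let $\Lambda$ be the supremum of $[Q_1f]/[f]$ over functions of any finite number of Gaussian variables. Then $1\le\Lambda<\infty$, since $\|\cdot\|$ is equivalent to a Euclidean norm.

Let $g_1,\dots,g_k$ be independent, and let $\bar g=k^{-1/2}\sum_jg_j$. Denote by $Q_1^{(j)}$ the operator $Q_1$ acting in the variable $g_j$. Then

$$\mathbb E\big[Q_1^{(1)}\cdots Q_1^{(k)}\{f(\bar g)\}\,\big|\,\bar g\big]=\frac{k!}{k^k}(Q_kf)(\bar g).$$

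To verify this, take $f(g)=e^{\langle a,g\rangle-|a|^2/2}$ and integrate against $e^{\langle b,\bar g\rangle-|b|^2/2}$. Both sides give $k^{-k}\langle a,b\rangle^k$, and these exponentials span a dense subspace. By Fubini's theorem, each $Q_1^{(j)}$ has norm at most $\Lambda$. Therefore

$$[Q_kf]\le(e\Lambda)^k[f]. \tag{16}$$

It remains to bound $\Lambda$. Choose $f$ with $[f]=1$ and $[Q_1f]\ge0.9\Lambda$. It may be taken odd, since passing to the odd part preserves $Q_1f$ and does not increase the norm. Put $m=\lceil100\Lambda^2\rceil$ and $\rho=m^{-1/2}$. Then $101^{-1/2}\le\rho\Lambda\le1/10$, and (16) gives

$$[P_\rho f]\ge0.9\rho\Lambda-\sum_{k=3,5,\dots}(e\rho\Lambda)^k\ge\frac1{20}.$$

For $\bar g=m^{-1/2}\sum_{j\le m}g_j$, one has $P_\rho f(\bar g)=\mathbb E[m^{-1}\sum_jf(g_j)\mid\bar g]$. The vectors $f(g_j)$ are independent and symmetric, so

$$\mathbb E\Big\|\sum_j\varepsilon_jf(g_j)\Big\|^2\ge\frac{m^2}{400}=\frac m{400}\,\mathbb E\sum_j\|f(g_j)\|^2.$$

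After normalization, some realization of these vectors satisfies Lemma 3 with $\ell^2\ge m/400$. Hence $\kappa\ge cm\ge c\Lambda^2$. □

Passing directly from $\|\cdot\|$ to a norm $\|\cdot\|_x$ would cost a factor of order $s$. The next lemma reduces this cost to a power of $\log s$, which Theorem 1 controls. It adapts the argument for Pisier's logarithmic bound ([18], Ch. 2).

*Lemma 7:* ***Linearization.*** There is a number $\Delta$, with $1\le\Delta\le C\sqrt\kappa\log(2s)$, for which the following holds. If $\|\cdot\|_x\le2s\|\cdot\|$ and $0\le\rho\le1/\Delta$, then

$$[P_\rho f-Q_0f-\rho Q_1f]_x\le\Delta^2\rho^2[f]_x. \tag{17}$$

*Proof:* Assume $[f]_x=1$, and let $\Phi$ be a linear functional of norm one for $[\cdot]_x$. With $\Lambda$ as above, put

$$\psi(u)=\Phi\big(P_{u/(4e\Lambda)}f\big)=\sum_kb_ku^k.$$

Then $|\psi|\le1$ on $[-1,1]$. Also, $|b_k|\le2s\,4^{-k}$ by (3) and (16).

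Let $p=\lceil\log_2(2s)\rceil$. For $k>p$, $|b_k|\le2^{-k}$. The polynomial $\sum_{k\le p}b_ku^k$ is therefore bounded by 2 on $[-1,1]$. Two applications of Bernstein's inequality bound its second derivative by $Cp^2$ on $[-1/2,1/2]$. Adding the tail of the series gives

$$|\psi(u)-b_0-b_1u|\le Cp^2u^2,\qquad|u|\le1/2.$$

Take the supremum over $\Phi$, and let $\Delta$ be a sufficiently large universal multiple of $p\Lambda$. □

### C. From Near-Optimality to a Gaussian Prior

*Proof of the lower bound in Theorem 2:* By Jensen's inequality, the mean squared norm of a centered Gaussian vector increases with its covariance. Every element of $\mathcal P$ is dominated by twice an s.p.d. element of $\mathcal P$. It is thus enough to consider an s.p.d. $\Pi$ in (4), and coordinates may be chosen so that $\Pi=I$. The quantity to be bounded is

$$L=\inf_{x\in\operatorname{int}\mathcal V}[g]_x,\qquad0<L<\infty.$$

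First, a function with values in $\mathcal V$ and a large linear component is constructed. Take $\Sigma=I$. For a prior $\pi$ on $\mathcal V$, let $\delta_\pi$ be the posterior mean and $E_\pi$ its Bayes error matrix. The parameter set is compact and estimators may be restricted to $\mathcal V$, so the minimax risk is the supremum of the Bayes risks [19]. By Lemma 1,

$$\sup_\pi\operatorname{tr}WE_\pi=R_N(I,W)\ge\frac{\operatorname{tr}W}{2\kappa}\qquad\text{for every s.p.d. }W.$$

The matrices $E_\pi$ are bounded, so the inequality extends to all $W\succeq0$. The finite-dimensional minimax theorem then gives a finite convex combination

$$E=\sum_i\alpha_iE_{\pi_i}\succeq\frac{I}{3\kappa}. \tag{18}$$

For $\theta\sim\pi$ independent of $g$, define $f_\pi(g)=\mathbb E[\delta_\pi(\theta+g)\mid g]$, which lies in $\mathcal V$. Observe that

$$\delta_\pi(\theta+g)-\theta=g-\mathbb E[g\mid\theta+g].$$

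The conditional expectation of this vector given $g$ is $f_\pi-\mathbb Ef_\pi$. It follows that $\mathbb E[f_\pi g^\top]=E_\pi$, and that $[f_\pi-\mathbb Ef_\pi]_x\le2[g]_x$ for every interior point $x$. Hence $f=\sum_i\alpha_if_{\pi_i}$, with mean $\mu\in\mathcal V$, satisfies

$$f(g)\in\mathcal V,\qquad Q_1f(g)=Eg,\qquad[f-\mu]_x\le2[g]_x. \tag{19}$$

Second, the nonlinear part of $f$ is bounded in terms of $L$ itself. Choose $x$ with $[g]_x\le2L$, and put $x_0=(x+x_*)/2$. By (3), $[g]_{x_0}\le4L$ and $\|\cdot\|_{x_0}\le2s\|\cdot\|$. For $0<\rho\le1/\Delta$, define

$$r(g)=P_\rho f(g)-\mu-\rho Eg.$$

Lemma 7 applied to $f-\mu$, together with (19), gives

$$[r]_{x_0}\le8\Delta^2\rho^2L. \tag{20}$$

Third, the remainder is absorbed by moving the center. Let $a(g)=\max\{1,\|r(g)\|_{x_0}\}$. Since $P_\rho f$ takes values in $\mathcal V$, both points

$$\mu+\frac{P_\rho f(g)-\mu}{a(g)}\qquad\text{and}\qquad x_0-\frac{r(g)}{a(g)}$$

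belong to $\mathcal V$. Their midpoint is $x_1+\rho Eg/(2a(g))$, where $x_1=(\mu+x_0)/2$ is a fixed interior point. The same holds with $-g$ in place of $g$. Therefore

$$\|\rho Eg\|_{x_1}\le2\max\{a(g),a(-g)\}.$$

By (18), $[Eg]_{x_1}\ge[g]_{x_1}/(3\kappa)\ge L/(3\kappa)$. Using (20),

$$\frac{\rho L}{3\kappa}\le2+4[r]_{x_0}\le2+32\Delta^2\rho^2L.$$

For $\rho=1/(192\kappa\Delta^2)$, the last term is half of the left side. Hence

$$L\le2304\,\kappa^2\Delta^2\le C\kappa^3\log^2(2s)\le C\kappa^5,$$

where the last step is Theorem 1. □

### D. Geometric Form of the Criterion

*Corollary 1:* ***Regions of Bounded Price.*** For any family of convex bodies, of arbitrary dimensions, the following are equivalent:

1. The prices $\kappa$ are bounded.
2. The prior-fitting constants $\tau$ are bounded.
3. The asymmetries $s$ and the type 2 constants $T$ of the difference bodies are both bounded.

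More precisely, every convex body satisfies

$$c\max\{\log s,\ T^{1/5}\}\le\kappa\le96\,s^2T^2.$$

*Proof:* Combine (5), (7) and (15). □

Theorems 1 and 2 also give $s\le\exp(C\tau^2)$, a statement that does not involve estimation. If each Gaussian prior fits around its own center, then one center serves for all of them, at a cost independent of the dimension. A qualitative relative is Matoušková's theorem that closed convex sets with empty interior in a superreflexive space are Haar null [20].

## VI. Illustrative Examples

### A. Nonnegative Signals of Bounded Energy

Let $\mathcal V=\{\theta\in\mathbb R^M:\theta_i\ge0\text{ for all }i,\ |\theta|\le1\}$. Splitting a vector into its positive and negative parts, and using that points of $\mathcal V$ have nonnegative inner products, gives

$$\tfrac12B_2\subseteq\mathcal K\subseteq\tfrac1{\sqrt2}B_2. \tag{21}$$

Thus $T\le\sqrt2$.

If $x+\mathcal K/s\subseteq\mathcal V$, every coordinate of $x$ is at least $1/(2s)$. On the other hand, $\mathcal V$ contains a ball of radius $1/(2\sqrt M)$. Hence $\sqrt M/2\le s\le\sqrt{2M}$.

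For $\Pi\in\mathcal P$, choose the center with coordinates $x_i=\sqrt{(\Pi_{ii}+1/M)/8}$. Since $\operatorname{tr}\Pi\le1$, the box $\prod_i[0,2x_i]$ lies in $\mathcal V$, and so $\|u\|_x\le\max_i|u_i|/x_i$. The usual bound for the maximum of $M$ Gaussian variables gives $\tau^2\le C\log(2M)$. By Theorems 1 and 2,

$$c\log(2M)\le\kappa(\mathcal V)\le C\log(2M).$$

The order of (7) therefore cannot be improved. The price is bounded on the whole ball, and the nonnegativity constraint makes it unbounded, although the difference body remains almost Euclidean.

### B. Positive Semidefinite Matrices of Bounded Energy

Let $\mathcal V$ consist of the positive semidefinite matrices of order $n+1$ with Frobenius norm at most one. The preceding arguments, applied to eigenvalues, give (21), $T\le\sqrt2$, and $\sqrt{n+1}/2\le s\le\sqrt{2(n+1)}$.

For $j=1,\dots,n$, the matrix $X_j=(e_0e_j^\top+e_je_0^\top)/2$ belongs to $\mathcal K$. Indeed, it is half the difference of the two matrices $(e_0\pm e_j)(e_0\pm e_j)^\top/2$. Apply Lemma 2 with $Dt=n^{-1/2}\sum_jt_jX_j$. A slice fixes the blocks $a$ and $B$ in

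$$\begin{pmatrix}a&u^\top\\u&B\end{pmatrix}\in\mathcal V.$$

Positive semidefiniteness implies $uu^\top\preceq aB\preceq B$. The $i$th largest eigenvalue of $B$ is at most $i^{-1/2}$, so $u$ lies in an ellipsoid with semiaxes $i^{-1/4}$.

A volume comparison in the first $k$ axes covers this ellipsoid by at most $\prod_{i\le k}3(k/i)^{1/4}\le e^{Ck}$ balls of radius $2k^{-1/4}$. Lemma 2 therefore applies with $r^2\le Cn/\sqrt k$ and $H\le Ck$. Taking $k=\lceil n^{2/3}\rceil$ gives

$$\kappa(\mathcal V)\ge c\,n^{1/3}.$$

With $M=n+1$ in the first example, the two regions have comparable values of $s$ and of $T$. One price is logarithmic in $n$ and the other is at least a power of $n$. Thus the orders of $s$ and $T$ decide whether the price is bounded, but they do not determine it up to fixed powers, as $\tau$ does.

## VII. Conclusion

The loss from restricting Min-Max estimation to affine transformations has been studied for every convex body in Gaussian noise, in the worst case over covariance and weight matrices. It is at least a constant times the logarithm of the asymmetry, and this order is attained. It is bounded exactly when the region can hold its associated Gaussian priors after a bounded shrinkage. The Bayesian interpretation obtained in [1] for ellipsoids thus leads to a necessary and sufficient condition for general convex regions.

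The exponents in (15) do not match, and $1/5$ is not claimed to be optimal. The lower bounds may use highly anisotropic noise, so they do not exclude good performance of an affine estimator for a particular covariance and weight. The matrix domination and Deepest Minimum criteria have not been treated.

## References

[1] F. Gama, D. Casaglia, and B. Cernuschi-Frías, "Analysis and comparison of biased affine estimators," *IEEE Trans. Signal Process.*, vol. 63, 2015, doi: 10.1109/TSP.2014.2385663.

[2] Y. C. Eldar, "MSE bounds with affine bias dominating the Cramér-Rao bound," *IEEE Trans. Signal Process.*, vol. 56, no. 8, pp. 3824–3836, 2008.

[3] A. Benavoli, L. Chisci, and A. Farina, "Estimation of constrained parameters with guaranteed MSE improvement," *IEEE Trans. Signal Process.*, vol. 55, no. 4, pp. 1264–1274, 2007.

[4] B. Cernuschi-Frías, F. Gama, and D. Casaglia, "Deepest minimum criterion for biased affine estimation," *IEEE Trans. Signal Process.*, vol. 62, no. 9, pp. 2437–2449, 2014.

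[5] J. Pilz, "Minimax linear regression estimation with symmetric parameter restrictions," *J. Statist. Plan. Inference*, vol. 13, pp. 297–318, 1986.

[6] M. S. Pinsker, "Optimal filtering of square-integrable signals in Gaussian noise," *Probl. Inf. Transm.*, vol. 16, no. 2, pp. 120–133, 1980.

[7] D. L. Donoho, R. C. Liu, and B. MacGibbon, "Minimax risk over hyperrectangles, and implications," *Ann. Statist.*, vol. 18, no. 3, pp. 1416–1437, 1990.

[8] D. L. Donoho, "Statistical estimation and optimal recovery," *Ann. Statist.*, vol. 22, no. 1, pp. 238–270, 1994.

[9] A. Juditsky and A. Nemirovski, "Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss," *Ann. Statist.*, vol. 46, no. 4, 2018, arXiv:1602.01355.

[10] A. Juditsky and A. Nemirovski, "Near-optimality of linear recovery from indirect observations," *Math. Statist. Learn.*, vol. 1, no. 2, pp. 171–225, 2018.

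[11] M. Neykov, "Polynomial-time near-optimal estimation over certain type-2 convex bodies," arXiv:2512.22714, 2025.

[12] M. Rudelson, "Sections of the difference body," *Discrete Comput. Geom.*, vol. 23, pp. 137–146, 2000.

[13] V. D. Milman and G. Pisier, "Banach spaces with a weak cotype 2 property," *Israel J. Math.*, vol. 54, pp. 139–158, 1986.

[14] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, vol. 50, pp. 265–289, 1985.

[15] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Berlin, Germany: Springer, 1991.

[16] H. L. Van Trees and K. L. Bell, *Bayesian Bounds for Parameter Estimation and Nonlinear Filtering/Tracking*. Piscataway, NJ, USA: Wiley/IEEE, 2007.

[17] G. Pisier, "Holomorphic semi-groups and the geometry of Banach spaces," *Ann. of Math.*, vol. 115, pp. 375–392, 1982.

[18] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge, U.K.: Cambridge Univ. Press, 1989.

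[19] A. Wald, *Statistical Decision Functions*. New York, NY, USA: Wiley, 1950.

[20] E. Matoušková, "Convexity and Haar null sets," *Proc. Amer. Math. Soc.*, vol. 125, pp. 1793–1799, 1997.
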